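\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bloss}{\boldsymbol{\ell}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Stopping Argument for Online Mirror Descent \\ with an Application to Scale-Invariant Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online linear predictor is scale-invariant if its predictions do not depend on the units in which the features are measured. Orabona, Crammer, and Cesa-Bianchi designed two such predictors, and bounded their regret through a general theory of mirror descent with time-varying strongly convex regularizers.

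We give a short, self-contained proof of their theorem, with the same constants and with $T$ in place of $T+1$. We view a run with decreasing learning rates as a mixture of constant-rate runs stopped at different times. Each of these obeys a Perceptron-type inequality, and the total cost of the stopped runs is at most the integral of a constant. The only tools are H\"older's inequality and calculus in one variable.
\end{abstract}

\section{Introduction}
\label{sec-intro}
Gradient-based online algorithms are usually sensitive to the scale of individual features, although the loss of the best linear predictor is not. Algorithms without this defect were introduced by \citet{RML13} and by \citet{OCC15}. The latter authors gave scale-invariant versions of the $p$-norm algorithm \citep{GLS01,Gentile03} and of AdaGrad \citep{DHS11}, and their Theorem~1 bounds the regret of both. Later, \citet{Kot17} and \citet{KKW19} designed different scale-invariant algorithms, which need no tuning but pay additional logarithmic factors.

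The proof of \citet{OCC15} rests on four results: a regret inequality for time-varying regularizers, the duality between strong convexity and strong smoothness, the strong convexity of squared weighted $q$-norms, and the bound of \citet{ACG02} on sums of the form $\sum_t a_t/\sqrt{a_1+\dots+a_t}$. These are assembled once for each algorithm. Later accounts of adaptive regularization \citep{McMahan17,OP18,Orabona19} refine the first ingredient but keep this plan.

In this paper we prove the theorem without using any of the four. We first take the varying learning rate $1/\beta_t$ out of the algorithm. The computation behind the $p$-norm Perceptron bound shows that what remains has linearized loss at most $\eta\beta_k^2/2$ after $k$ steps, where $\eta$ is a fixed parameter. A copy that stops as soon as $\beta_t$ exceeds $\lambda$ thus loses at most $\eta\lambda^2/2$. We then put the learning rate back by mixing these copies with density $\lambda^{-2}$, and the two powers of $\lambda$ cancel. This proves the first bound of the theorem. The second is the one-dimensional case of the same statement, summed over the coordinates.

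Several of the ideas involved are known. The estimate on $p$-norms in Lemma~\ref{l:taylor} is classical ---see \citep{GLS01,Gentile03} and \citep[Chapter~2]{CBL06}--- and we include its proof. Bringing in the comparator only in the last step is the reward-regret duality of \citet{SM12} and \citet{MO14}, and the reduction to single coordinates appears in \citep{SM10}. Closest to our mixture is the observation of \citet[Theorem~1]{Cut19} that adding to one algorithm the predictions of another costs only the regret of the latter against $\bzero$. Our contribution is to recognize mirror descent with decreasing rates as a sum of this kind, a step we have not seen in earlier analyses.

\section{Online convex optimization}
\label{sec-def}
At each step $t=1,\dots,T$ the learner receives $\bx_t\in\R^d$, selects $\bw_t\in\R^d$, and pays $\ell_t(\bw_t)$, where $\ell_t(\bw)=\ell(\bw^\top\bx_t,y_t)$. We assume that $\ell_t$ is convex and that $\ell(\cdot,y)$ is $L$-Lipschitz for every $y$, with $L>0$. Let $\bloss'_t$ be any subgradient of $\ell_t$ at $\bw_t$. These two assumptions give, for the regret against any $\bu\in\R^d$ and for every coordinate $i$,
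\begin{equation}
\label{eq:linear}
    R_T(\bu) = \sum_{t=1}^T \bigl(\ell_t(\bw_t)-\ell_t(\bu)\bigr) \le \sum_{t=1}^T (\bloss'_t)^\top(\bw_t-\bu)
\qquad\text{and}\qquad
    |\ell'_{t,i}| \le L\,|x_{t,i}|~.
\end{equation}

\subsection{Weighted norms}
Given scales $b_{t,i}$ and exponents $p_t\ge 2$, all nondecreasing in $t$, let $q_t=p_t/(p_t-1)$ and
\[
    \norm{\bu}_t = \left(\sum_{i=1}^d |u_i\, b_{t,i}|^{q_t}\right)^{1/q_t}
\qquad\qquad
    \norm{\btheta}_{t,*} = \left(\sum_{i=1}^d |\theta_i/b_{t,i}|^{p_t}\right)^{1/p_t}~.
\]
These norms are dual to each other by H\"older's inequality. Since a $p$-norm is nonincreasing in $p$, the quantity $\norm{\btheta}_{t,*}$ is nonincreasing in $t$.\footnote{We allow $b_{t,i}=0$ provided all gradients up to step $t$ vanish in coordinate $i$, as happens for a feature that has not yet appeared. Such a coordinate is left out of the norms at step $t$, and $w_{t,i}=0$. The proofs are unaffected, because $\norm{\cdot}_{t,*}$ is only applied to linear combinations of these gradients.}
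The other fact we need is a second-order Taylor estimate, proved in the Appendix.
\begin{lemma}
\label{l:taylor}
Let $p\ge 2$ and $\Phi=\frac12\norm{\cdot}_p^2$. For all $\bx,\by\in\R^d$,
\[
    \Phi(\bx+\by) \le \Phi(\bx) + \by^\top\nabla\Phi(\bx) + (p-1)\,\Phi(\by)~.
\]
\end{lemma}
By rescaling the coordinates, the same inequality holds for $\Phi_t=\frac12\norm{\cdot}_{t,*}^2$ with $p=p_t$.

\section{Online Mirror Descent}
\label{sec-omd}
Fix $\eta>0$ and any vectors $\bg_1,\dots,\bg_T\in\R^d$. Online mirror descent (OMD) with regularizers $f_t$ starts from $\btheta_1=\bzero$, plays $\bw_t=\nabla f_t^*(\btheta_t)$, and moves to $\btheta_{t+1}=\btheta_t-\eta\bg_t$. Here $f_t^*(\btheta)=\sup_{\bw}\bigl(\bw^\top\btheta-f_t(\bw)\bigr)$. For $f_t=\frac{\beta_t}{2}\norm{\cdot}_t^2$ this supremum is $\sup_{r\ge 0}\bigl(r\norm{\btheta}_{t,*}-\beta_t r^2/2\bigr)=\Phi_t(\btheta)/\beta_t$, so the algorithm reads
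\begin{equation}
\label{eq:update}
    \bw_t = \frac{\bv_t}{\beta_t} \qquad\text{where}\qquad \bv_t=\nabla\Phi_t(\btheta_t)~.
\end{equation}
The next lemma contains the stopping argument.
\begin{lemma}
\label{l:main}
Assume $0<\beta_1\le\dots\le\beta_T$ and
\begin{equation}
\label{eq:budget}
    \sum_{t=1}^k (p_t-1)\norm{\bg_t}_{t,*}^2 \le \beta_k^2 \qquad\text{for $k=1,\dots,T$.}
\end{equation}
Then, for every $\bu\in\R^d$, the vectors~\eqref{eq:update} satisfy
\[
    \sum_{t=1}^T \bg_t^\top(\bw_t-\bu) \le \beta_T\left(\frac{\norm{\bu}_T^2}{2\eta}+\eta\right)~.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{l:taylor} gives
$
    \eta\,\bg_t^\top\bv_t \le \Phi_t(\btheta_t)-\Phi_t(\btheta_{t+1}) + \frac{\eta^2}{2}(p_t-1)\norm{\bg_t}_{t,*}^2
$.
Sum over $t\le k$, using $\btheta_1=\bzero$, $\Phi_{t+1}(\btheta_{t+1})\le\Phi_t(\btheta_{t+1})$, and~\eqref{eq:budget}:
\begin{equation}
\label{eq:prefix}
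    \sum_{t=1}^k \bg_t^\top\bv_t \le \frac{\eta\beta_k^2}{2} - \frac{\Phi_k(\btheta_{k+1})}{\eta}~.
\end{equation}
Since $1/\beta_t = 1/\beta_T + \int_{\beta_t}^{\beta_T}\lambda^{-2}\,d\lambda$, we have the identity
\begin{equation}
\label{eq:mixture}
    \sum_{t=1}^T \bg_t^\top\bw_t
=
    \frac{1}{\beta_T}\sum_{t=1}^T \bg_t^\top\bv_t
    + \int_0^{\beta_T} \Biggl(\frac{1}{\lambda^2}\sum_{t\,:\,\beta_t\le\lambda} \bg_t^\top\bv_t\Biggr) d\lambda~.
\end{equation}
The set $\{t:\beta_t\le\lambda\}$ is either empty or of the form $\{1,\dots,k\}$ with $\beta_k\le\lambda$. Hence, by~\eqref{eq:prefix}, the integrand is at most $\eta/2$. Applying~\eqref{eq:prefix} also to the first term, we get
\[
    \sum_{t=1}^T \bg_t^\top\bw_t \le \eta\beta_T - \frac{\Phi_T(\btheta_{T+1})}{\eta\beta_T}~.
\]
The claim follows by adding
\[
    -\sum_{t=1}^T \bg_t^\top\bu
=
    \frac{\bu^\top\btheta_{T+1}}{\eta}
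\le
    \frac{\norm{\bu}_T\norm{\btheta_{T+1}}_{T,*}}{\eta}
\le
    \frac{\beta_T\norm{\bu}_T^2}{2\eta} + \frac{\Phi_T(\btheta_{T+1})}{\eta\beta_T}~. \qedhere
\]
\end{proof}
Note that~\eqref{eq:mixture}, which is summation by parts in integral form, also explains the term $\eta\beta_T$. One half of it is charged to the run that uses the final rate $1/\beta_T$ from the start. The other half, charged to the stopped runs, pays for not knowing $\beta_T$ in advance. All these runs are evaluated on the same vectors $\bg_t$ and exist only in the analysis, so $\bg_t$ may depend on $\bw_t$ in any way.

Strong convexity can also be avoided by tracking the potential $\Phi_t/\beta_t$ directly, as \citet{DM23} do for Euclidean dual averaging. That route keeps the learning rate inside the potential, and leaves the sum $\sum_t (p_t-1)\norm{\bg_t}_{t,*}^2/\beta_t$ to be estimated by the inequality of \citet{ACG02}. In the proof above the potential has no learning rate, and this sum does not arise.

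\section{Scale-invariant algorithms}
\label{sec-new}
We now turn to the two algorithms of \citet{OCC15}. Both run OMD on $\bg_t=\bloss'_t$. Let
\[
    b_{t,i}=\max_{s\le t}|x_{s,i}|~, \qquad m_t=\max_{s\le t}\norm{\bx_s}_0~, \qquad p_t=\max\{2,\,2\ln m_t\}~,
\]
where $\norm{\bx}_0$ counts the nonzero coordinates of $\bx$. The regularizers are\footnote{The closed form of the first update printed in \citep{OCC15} has an extra factor $1/(p_t-1)$ that does not come from~\eqref{eq:f1}. Their theorem and its proof refer to the regularizer, and so do we.}
\begin{align}
\label{eq:f1}
    f_t(\bu) &= \frac{\beta_t}{2}\norm{\bu}_t^2
&&\text{with}\quad
    \beta_t = \sqrt{eL^2(p_t-1)+\sum_{s<t}(p_s-1)\norm{\bloss'_s}_{s,*}^2}
\\
\label{eq:f2}
    f_t(\bu) &= \frac{\sqrt d}{2}\sum_{i=1}^d \beta_{t,i}\,(u_i b_{t,i})^2
&&\text{with}\quad
    \beta_{t,i} = \sqrt{L^2+\sum_{s<t}\bigl(\ell'_{s,i}/b_{s,i}\bigr)^2}~.
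\end{align}
\citet{OCC15} write $p_t=2\ln m_t$. This agrees with our definition whenever $q_t\in(1,2]$, the range in which their weighted norms are defined; that is, whenever $m_t\ge 3$. Taking the maximum extends the theorem to sparser sequences. Some such convention is necessary: without it~\eqref{eq:f1} is undefined for $m_t\le 1$, and the first bound is false for $m_t=2$ (see the Appendix).

The following is Theorem~1 of \citet{OCC15}, with $T+1$ lowered to $T$.
\begin{theorem}
\label{theo:main}
For every $\eta>0$ and $\bu\in\R^d$, OMD with the regularizers~\eqref{eq:f1} satisfies
\begin{equation}
\label{eq:bound1}
    R_T(\bu) \le L\sqrt{e\,T\,(p_T-1)}\left(\frac{1}{2\eta}\left(\sum_{i=1}^d |u_i|\,b_{T,i}\right)^2+\eta\right)
\end{equation}
and OMD with the regularizers~\eqref{eq:f2} satisfies
\begin{equation}
\label{eq:bound2}
    R_T(\bu) \le L\sqrt{d\,T}\left(\frac{1}{2\eta}\sum_{i=1}^d (u_i b_{T,i})^2+\eta\right)~.
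\end{equation}
\end{theorem}
\begin{proof}
By~\eqref{eq:linear}, each ratio $|\ell'_{t,i}|/b_{t,i}$ is at most $L$, and at most $m_t$ of them are nonzero. Thus $\norm{\bloss'_t}_{t,*}^2\le L^2 m_t^{2/p_t}\le eL^2$, and the nondecreasing sequence $\beta_k$ in~\eqref{eq:f1} satisfies
\[
    \sum_{t=1}^k (p_t-1)\norm{\bloss'_t}_{t,*}^2 \le \beta_k^2 \le eL^2k\,(p_k-1)~.
\]
Now~\eqref{eq:bound1} follows from~\eqref{eq:linear}, Lemma~\ref{l:main}, and $\norm{\bu}_T\le\sum_i|u_i|\,b_{T,i}$.

With the regularizers~\eqref{eq:f2}, OMD plays $w_{t,i}=\theta_{t,i}\big/\bigl(\sqrt d\,\beta_{t,i}\,b_{t,i}^2\bigr)$. For each $i$, this is~\eqref{eq:update} in dimension one, with exponent $2$ and with $\eta/\sqrt d$ in place of $\eta$. The sequence $\beta_{k,i}$ is nondecreasing in $k$, and $\sum_{t\le k}(\ell'_{t,i}/b_{t,i})^2\le\beta_{k,i}^2\le L^2k$. Summing the bound of Lemma~\ref{l:main} over $i$ gives
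\begin{equation}
\label{eq:adaptive}
    R_T(\bu) \le \sum_{i=1}^d \beta_{T,i}\left(\frac{\sqrt d}{2\eta}(u_i b_{T,i})^2+\frac{\eta}{\sqrt d}\right)
\end{equation}
and $\beta_{T,i}\le L\sqrt T$ yields~\eqref{eq:bound2}.
\end{proof}
The data-dependent estimates of the original analysis are preserved as well. In particular, \eqref{eq:adaptive} implies the intermediate bound that \citet{OCC15} compare with the result of \citet{RML13}, which has $\beta_{T+1,i}$ in place of $\beta_{T,i}$.

\section{Conclusions}
\label{sec-conc}
We derived both scale-invariant regret bounds from a constant-rate inequality, by integrating it over a family of stopping times. The integration uses nothing about the vectors $\bv_t$ except~\eqref{eq:prefix}, so it applies to any predictor with that guarantee, whether or not it comes from a regularizer. It does rely on the learning rate acting as a plain multiplier of the prediction. This generally fails on bounded domains and for entropic regularizers, and we do not know whether a similar decomposition is available there.

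\appendix
\section*{Technical lemmas}
\begin{proof}[Proof of Lemma~\ref{l:taylor}]
For $p=2$ the claim is an identity, so let $p>2$. By Taylor's formula it is enough to show that $\varphi(s)=\Phi(\bx+s\by)$ satisfies $\varphi''\le(p-1)\norm{\by}_p^2$. If $\bx+s_0\by=\bzero$ for some $s_0$, this is clear from $\varphi(s)=\frac12(s-s_0)^2\norm{\by}_p^2$. Otherwise $S(s)=\sum_i|x_i+sy_i|^p$ is positive and twice continuously differentiable, and $\varphi=\frac12S^{2/p}$ is a concave function of $S$. Therefore
\[
    \varphi'' \le \frac1p\,S^{2/p-1}S'' = (p-1)\,S^{2/p-1}\sum_{i=1}^d |x_i+sy_i|^{p-2}y_i^2 \le (p-1)\norm{\by}_p^2
\]
where the last step is H\"older's inequality with exponents $\frac{p}{p-2}$ and $\frac p2$.
\end{proof}
The remaining lemma is not part of the proof of Theorem~\ref{theo:main}. It only justifies the convention $p_t\ge2$.
\begin{lemma}
If $p_t=2\ln m_t$ is used in~\eqref{eq:f1} when $m_t=2$, then~\eqref{eq:bound1} can fail by an arbitrarily large factor.
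\end{lemma}
\begin{proof}
Take $d=2$, $L=\eta=1$, $\ell(z,y)=-z$, and $T=n+n^3$ with $n$ even. Let $\bx_t$ alternate between $(1,1)$ and $(1,-1)$ for $n$ steps, and then between $(0,1)$ and $(0,-1)$. For all $t$ we have $b_{t,i}=1$, $p_t=p=2\ln2\in(1,2)$, $\beta_t=\Theta(\sqrt t)$, $\btheta_t=\sum_{s<t}\bx_s$, and
\[
    w_{t,i}=\frac{1}{\beta_t}\norm{\btheta_t}_p^{2-p}\,|\theta_{t,i}|^{p-1}\sign(\theta_{t,i})~.
\]
Since $|w_{t,i}|\le\norm{\btheta_t}_p/\beta_t=O(\sqrt t)$, the sum of the first $n$ losses has absolute value $O(n^{3/2})=O(\sqrt T)$. Afterwards $\btheta_t$ alternates between $(n,0)$, where the loss is zero, and $(n,1)$, where the loss is $w_{t,2}\ge n^{2-p}/\beta_T$. Hence $R_T(\bzero)=\Omega\bigl(n^{2-p}\sqrt T\bigr)$ as $n\to\infty$, whereas the right-hand side of~\eqref{eq:bound1} at $\bu=\bzero$ is $O(\sqrt T)$.
\end{proof}

\end{document}
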